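# A short proof that lowering the minimum energy cannot reduce the relaxation time of the Metropolis algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakade and Biswas (2012) studied the lazy Metropolis chain on a finite connected regular graph whose states have distinct energies. They showed that if the minimum energy is lowered and all other energies are held fixed, the second largest eigenvalue of the chain does not decrease. We prove their theorem in a few lines, by writing the spectral gap as a minimum of non-decreasing affine functions of one parameter. The same formula shows that the gap is concave in this parameter. We also give an instance with eleven states in which the gap is constant. Thus the monotonicity need not be strict, which answers a question of Nakade and Biswas.

*Keywords:* Metropolis algorithm; Relaxation time; Protein folding; Graph Laplacian

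## 1. Introduction

A protein reaches its conformation of least energy far sooner than an exhaustive search would. Šali, Shakhnovich and Karplus [8] investigated this by running the Metropolis algorithm on a lattice model of folding. Their experiments led them to conjecture that folding is fast exactly when the lowest energy lies well below the second lowest. Clote [2] found some support for the conjecture in an upper bound on the mixing time which improves as this energy gap widens.

Nakade and Biswas [6] turned from upper bounds to the second largest eigenvalue itself. Their main theorem says that this eigenvalue, and with it the relaxation time, cannot decrease when the energy gap is widened by lowering the minimum energy alone. Their proof, the only one we know of in print, has two stages. A test vector computation first treats very large energy gaps. The conclusion is then extended by a case analysis of the crossings and tangencies in a family of characteristic polynomials.

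We replace both stages by one formula. A Metropolis chain is described by weights on the vertices and edges of a graph, and the weight of an edge is determined by its endpoint of *higher* energy. The minimum energy therefore enters no edge weight and only one vertex weight. We symmetrize the chain using the edge weights, which stay fixed, whereas [6] uses the stationary distribution, which moves. The theorem can then be read off from the Rayleigh quotient. No result of [6] is used.

The ingredients are classical. In mechanical terms, the theorem turns out to be an instance of Rayleigh's observation that adding mass to a vibrating system cannot raise its frequencies [7]. Symmetrizing a product of two positive semidefinite matrices by the square root of one factor is a standard device of matrix analysis [4]. Writing the second eigenvalue of a Laplacian as a minimum of linear functions is the usual way to study its dependence on *edge* weights; see Boyd [1]. The closest tool in Markov chain theory is the comparison method of Diaconis and Saloff-Coste [3], to which we return in Section 4.

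## 2. Preliminaries

We work in the setting of [6]. Let $G$ be a connected $d$-regular graph on $\{0,1,\ldots,n-1\}$, $n\ge 2$, and write $i\sim j$ for adjacency. The vertices carry values

$$V_0>V_1>\cdots>V_{n-1}\ge 0 .$$

A state of energy $E$ at temperature $T$ has value $e^{-E/T}$, so lowering the minimum energy means raising $V_0$. For an edge $i\sim j$ with $i<j$, the lazy Metropolis chain moves from $i$ to $j$ with probability $V_j/(2dV_i)$, and from $j$ to $i$ with probability $1/(2d)$. With the remaining probability it stays where it is. Let $P$ be its transition matrix.

Let $N(y)$ be the matrix $2d(I-P)$ with $y$ written for $1/V_0$. Thus, for $i\sim j$ with $i<j$,

$$N_{ij}(y)=\begin{cases}-yV_j & \text{if } i=0,\\ -V_j/V_i & \text{if } i>0,\end{cases}\qquad\qquad N_{ji}(y)=-1. \tag{1}$$

All other off-diagonal entries are zero, and each row sums to zero. As in [6], these formulas define $N(y)$ for every $y\ge0$.

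**Notations.** We write $\lambda(y)$ for the second smallest eigenvalue of $N(y)$, counting multiplicities. The chain has spectral gap $\lambda(1/V_0)/(2d)$, and its relaxation time is the reciprocal of this. Vectors are columns, $e_0,\ldots,e_{n-1}$ is the standard basis, and $\mathbf 1$ is the all-ones vector. We denote by $U$ the set of unit vectors in $\mathbb R^n$ orthogonal to $\mathbf 1$.

We use two textbook facts [4], the second being immediate from the spectral theorem.

(a) For square matrices $A$ and $B$ of the same size, $AB$ and $BA$ have the same characteristic polynomial.

(b) Let $H$ be real, symmetric and positive semidefinite, with $H\mathbf 1=0$. Then $H$ has a real symmetric square root that annihilates $\mathbf 1$, and the second smallest eigenvalue of $H$ is $\min_{x\in U}x^THx$.

For the degenerate case $V_{n-1}=0$ only, we also use that eigenvalues depend continuously on the matrix.

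## 3. Results

We begin by separating $y$ from the graph. For $V_{n-1}>0$, put

$$W(y)=\operatorname{diag}\Big(y,\frac1{V_1},\ldots,\frac1{V_{n-1}}\Big),\qquad L=\sum_{i\sim j,\ i<j}V_j\,(e_i-e_j)(e_i-e_j)^T .$$

The matrix $L$ is symmetric and positive semidefinite, and $L\mathbf 1=0$. Since $j\ge1$ in every term, *$L$ does not depend on $y$.*

**Lemma 1.** *If $V_{n-1}>0$, then $N(y)=W(y)L$.*

**Proof.** For $i\sim j$ with $i<j$ we have $L_{ij}=L_{ji}=-V_j$, and the other off-diagonal entries of $L$ vanish. Scaling the rows by $W(y)$ gives (1). The diagonals agree too, because both $N(y)$ and $W(y)L$ have zero row sums. □

We can now prove the theorem of Nakade and Biswas [6, Theorem 1], with concavity added.

**Theorem 1.** *For $y\ge0$ the eigenvalues of $N(y)$ are real and non-negative, and $\lambda(y)$ is a non-decreasing, concave function on $[0,\infty)$.*

**Proof.** Suppose $V_{n-1}>0$, and let $S$ be the square root of $L$ given by (b). By Lemma 1 and (a), $N(y)=(W(y)S)S$ has the same eigenvalues as $SW(y)S$. The latter matrix is symmetric, positive semidefinite, and annihilates $\mathbf 1$. So the eigenvalues are real and non-negative, and (b) gives

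$$\lambda(y)=\min_{x\in U}\left(y\,(Sx)_0^2+\sum_{i=1}^{n-1}\frac{(Sx)_i^2}{V_i}\right). \tag{2}$$

Neither $S$ nor $U$ depends on $y$. Hence $\lambda$ is a minimum of non-decreasing affine functions of $y$, and is therefore non-decreasing and concave.

The case $V_{n-1}=0$ follows on letting $V_{n-1}\downarrow0$, since $V_{n-1}$ occurs in no denominator in (1). □

## 4. Discussion

We first explain where the saving comes from. The customary symmetrization, used in [6], is $W(y)^{1/2}LW(y)^{1/2}$. Its null vector moves with $y$, and so does the subspace over which the Rayleigh quotient is minimized. Once it is noticed that $L$ is fixed, the monotonicity for positive values and $0<y<1/V_1$ can also be deduced from the comparison lemma for reversible chains ([3]; see also [5, Chapter 13]). That lemma handles the moving subspace by recentring test functions and comparing their variances under two stationary distributions. For $SW(y)S$ this step is unnecessary, because $\mathbf 1$ is a null vector for every $y$. Formula (2) also covers $y=0$ and $y\ge 1/V_1$ without further argument.

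Next, we show that Theorem 1 is sharp. Nakade and Biswas ask in [6, Section 5] whether $\lambda(y)$ is always strictly increasing. It is not.

**Proposition 1.** *There is a connected $4$-regular graph on $11$ vertices, with values $V_1>\cdots>V_{10}>0$, for which $\lambda(y)$ is constant on $[0,\infty)$.*

**Proof.** Let $A=\{1,3,5,7,9\}$ and $B=\{2,4,6,8,10\}$. Join all pairs within $A$ except $\{1,3\}$, and all pairs within $B$ except $\{2,4\}$. Join $0$ to $1,2,3,4$. This graph is connected and $4$-regular. Set $V_i=2^{-i}$ for $1\le i\le 10$.

The map $i\mapsto i+1$ from $A$ to $B$ preserves adjacency, adjacency to $0$, and ratios of values. So the principal submatrices of $N(y)$ on $A$ and on $B$ are the same matrix $K$, which does not involve $y$. Row $0$ of $N(0)$ vanishes and no edge joins $A$ to $B$. Hence the spectrum of $N(0)$ consists of $0$ and two copies of the spectrum of $K$. It is real and non-negative by Theorem 1, so $\lambda(0)$ is the least eigenvalue $\mu$ of $K$.

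Take $g\ne0$ with $Kg=\mu g$. Let $f$ equal $0$ at vertex $0$, $g$ on $A$, and $-2g$ on $B$. Then $N(y)f=\mu f$ holds in the rows indexed by $A\cup B$. It also holds in row $0$, since $V_{i+1}f_{i+1}=-V_if_i$ for $i\in A$ and therefore

$$(N(y)f)_0=-y\,(V_1f_1+V_2f_2+V_3f_3+V_4f_4)=0 .$$

Thus $\mathbf 1$ and $f$ are linearly independent eigenvectors of $N(y)$, with eigenvalues $0$ and $\mu$. It follows that $\lambda(y)\le\mu=\lambda(0)$. Theorem 1 gives the reverse inequality. □

This instance also shows that Lemma 1 of [6], which asserts that $\lambda(y)>\lambda(0)$ for all small $y>0$, does not hold as stated. The strict inequality in Proposition 1 of that paper needs the eigenvector to be non-zero at vertex $0$, and $f$ vanishes there. The proof of the main theorem in [6] relies on that lemma. Section 3 shows that the theorem is nevertheless correct without any extra hypothesis.

## 5. Concluding remarks

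The monotonicity found by Nakade and Biswas comes down to the absence of $V_0$ from the edge weights. It need not be strict, but concavity limits how strictness can fail: if $\lambda(y_1)=\lambda(y_2)$ with $y_1<y_2$, then $\lambda$ is constant on $[y_1,\infty)$.

Formula (2) also bears on the other natural way of widening the energy gap, considered by Clote, in which the second lowest energy is raised. If vertices $0$ and $1$ are not adjacent, then $V_1$ too is absent from $L$. Lowering $V_1$, while keeping it above $V_2$, then cannot decrease any term of (2), and so cannot *increase* the relaxation time. For such graphs, the two ways of widening the energy gap act in opposite directions.

Finally, Theorem 1, like the theorem in [6], is a statement about an eigenvalue. It constrains the total variation mixing time through the usual bounds in terms of the relaxation time [5, Chapter 12]. We make no claim that the total variation mixing time is itself monotone.
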